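\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\law}{\overset{\mathrm{law}}{=}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{A determinantal crossover at finite time for the directed polymer attached to two half-lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the continuum directed polymer whose two ends are attached to left half-lines carrying exponential weights. When the two slopes add up to $1/2$, the inter-string factors of the two Bethe overlaps cancel. We prove that the partition function then has, at every finite time, the law of an explicit linear statistic of the Airy line ensemble. This partition function is an exponential average of the half-flat solution of the stochastic heat equation. In the flat case its Laplace transform is an explicit Fredholm determinant, which yields a solution of the Korteweg--de Vries equation. Both results come from a Wronskian formula for an inverse-beta lattice polymer summed along its last row. This polymer has only finitely many moments, and the passage from replicas to its law is justified by analytic continuation in the tail exponent. The results concern the averaged partition function, not the polymer with a fixed end.
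\end{abstract}

\tableofcontents

\section{Introduction and conclusions}

The Kardar--Parisi--Zhang (KPZ) equation \cite{KPZ} is solved by the logarithm of a directed-polymer partition function, which obeys the stochastic heat equation
\begin{equation}\label{SHE}
\partial_t Z=\tfrac12\partial_y^2Z+\xi Z,
\end{equation}
where $\xi$ is space-time white noise. The moments of $Z$ evolve under the attractive Lieb--Liniger Hamiltonian. For droplet initial data the Laplace transform of $Z$ is a Fredholm determinant at all times \cite{ACQ,SS,CDR,Dotsenko}, or equivalently an average over the Airy point process \cite{BG}. Brownian data lead to similar determinants \cite{BCFV}, and all of these give solutions of the Kadomtsev--Petviashvili (KP) equation \cite{QRKP}.

Flat and half-flat data behave differently. Their overlap with a Bethe state contains factors that couple the strings in pairs \cite{LDC,LD14,OQR}. In the replica calculations these factors turn the flat solution into a Pfaffian, and a determinant appears in the half-flat case only at infinite time. Le Doussal \cite{LDKP} traced the KP equation to the absence of such factors, and checked that the flat solution does not satisfy it. Quastel and Remenik \cite{QRKP} leave open whether their finite-time examples are part of something more general.

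Lattice models meet the same obstacle. Grange \cite{Grange} studied the log-gamma polymer \cite{Sep} with one end on a half-line of slope $w$, using the Bethe Ansatz of \cite{TLD14}. His determinant is obtained by discarding the inter-string factors at large time. It also relies on a conjectured norm formula and on a continuation in the number of replicas, since the higher moments diverge. Rigorous finite-size results in this geometry include the Whittaker integrals of \cite{BZ} and the identities in law of \cite{FW,BW}.

We show that the inter-string factors can be removed exactly, by attaching the \emph{second} end of the polymer to a half-line as well. Let $Z_{\rm hf}$ and $Z_{\rm fl}$ solve Eq.~\eqref{SHE} with initial data $\mathbf 1_{y<0}$ and $1$ respectively, and put
\begin{equation}
\cY(t,x)=\frac12\int_{-\infty}^x e^{(y-x)/2}Z_{\rm hf}(t,y)\,dy,\qquad
\cY(t,-\infty)=\frac12\int_{-\infty}^0 e^{y/2}Z_{\rm fl}(t,y)\,dy .
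\end{equation}
Other slopes reduce to this case by Galilean invariance. Initial data $e^{wy}\mathbf 1_{y<0}$ and final weight $\frac12e^{(1/2-w)(y-x)}$ give the law of $e^{wx+w^2t/2}\cY(t,x+wt)$. Only the sum of the two slopes matters.

Let $\cA_1>\cA_2>\dots$ be the stationary Airy line ensemble \cite{CH}, and set
\[
\lambda=(t/2)^{1/3},\qquad \cH_i(y)=\lambda\,\cA_i\!\left(\frac{y}{2\lambda^2}\right)-\frac{y^2}{2t}.
\]

\begin{theorem}\label{thm:airy}
For each fixed $t>0$ and $x\in[-\infty,\infty)$,
\begin{equation}\label{airy}
e^{t/24}\,\cY(t,x)\ \law\ \int_{-\infty}^{\infty}\min\bigl(1,e^{(y-x)/2}\bigr)\sum_{i\ge1}e^{\cH_i(y)}\,dy .
\end{equation}
\end{theorem}

The whole crossover from droplet to flat geometry is thus described at finite time by one determinantal line ensemble, with no additional randomness.

\begin{theorem}\label{thm:flat}
Let $\mathcal C$ be the contour $\{\frac14+\rho e^{\pm i\pi/3}:\rho\ge0\}$, oriented upwards. For $t>0$ and $r\in\mathbb R$,
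\begin{equation}\label{flatdet}
F(t,r):=\E\exp\bigl(-e^{t/24-r}\cY(t,-\infty)\bigr)=\det(1+\mathcal K)_{L^2(0,\infty)},
\end{equation}
where
\[
\mathcal K(p,p')=\int_{\mathcal C}\frac{dW}{2\pi i}\,\frac{\Gamma(-2W)}{\Gamma(2W)}\,4^{W}e^{tW^3/3-W(p+p'+2r)} .
\]
The function $\phi=\partial_r^2\log F$ solves the Korteweg--de Vries (KdV) equation
\[
\partial_t\phi+\tfrac12\phi\,\partial_r\phi+\tfrac1{24}\partial_r^3\phi=0,\qquad \phi(0,r)=-e^{-r}.
\]
\end{theorem}

The determinant is the inverse-scattering solution for an exponential potential. What is new is that it gives the law of an observable of the flat KPZ equation. Apart from the point-to-point polymer, we know of no earlier determinantal solution at finite time with deterministic data at both ends.

Both theorems come from a lattice model. Write $\g(a)$ for a gamma variable of shape $a$, independent at each occurrence. Fix $\theta>1$, $c\ge1$, integers $M\ge1$ and $L\ge0$, and parameters $a_1,\dots,a_M\in(\theta-\frac12,\theta+\frac12)$. Put $N=M+L$, $b_j=a_j$ for $j\le M$, and $b_j=\theta$ for $j>M$. For $1\le i\le M$ and $i<j\le N$, define
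\begin{equation}\label{model}
\begin{gathered}
Z_{i,j}=(1+\omega_{ij})Z_{i+1,j}+\omega_{ij}Z_{i,j-1},\qquad
\omega_{ij}=\frac{\g(c+b_{j-i}-a_i)}{\g(a_i+b_j)},\\
Z_{i,i}=\frac1{\g(2a_i)},\qquad Z_{M+1,j}=0,\qquad Y=\sum_{j=1}^N Z_{1,j}.
\end{gathered}
\end{equation}
When all $a_i=\theta$, this is the inverse-beta polymer of \cite{TLD15} with tail exponent $\gamma=2\theta$ and half-flat initial data, summed along its last row. The rescaled limit $c\to\infty$ is the log-gamma polymer from a point to a half-line. The cancellation takes place at $c=1$, where the homogeneous weights $1+\omega_{ij}$ are Pareto variables.

\begin{theorem}\label{thm:lattice}
Let $c=1$. Let $\varphi(z;u)=\E e^{-uX(z)}$, where $X(z)$ is the variable $Y$ for $M=1$ and $a_1=z$, with the same $\theta$ and $L$. Then for $u>0$, with $D=u\partial_u$,
\begin{equation}\label{wronskian}
\E e^{-uY}=\frac{\det\bigl[(a_k-D)^{j-1}\varphi(a_k;u)\bigr]_{j,k=1}^M}{\det\bigl[a_k^{j-1}\bigr]_{j,k=1}^M}.
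\end{equation}
Coinciding parameters are understood by continuity.
\end{theorem}

For $L=0$, Eq.~\eqref{wronskian} is a Wronskian of Bessel functions, and the homogeneous $Y$ is an exponential functional of Dyson Brownian motion (Proposition~\ref{prop:walks}). We do not obtain the law of $Z_{\rm hf}(t,x)$ at a single point, nor a determinant for $c\ne1$. The continuum kernel is made explicit only in the flat case.

The factorised overlap used below is that of \cite{LDC,OQR}. A related cancellation, between a half-flat boundary and a reflecting wall, underlies the identities of \cite{BLD,BW}.

In Section 2 we compute the moments of $Y$ by Bethe Ansatz, without using norms or completeness. In Section 3 we sum the string expansion and recover the law by continuation in $\gamma$, which proves Theorem~\ref{thm:lattice}. In Section 4 we take the continuum limit, prove Theorems~\ref{thm:airy} and \ref{thm:flat}, and read off the GUE and GOE limits. The letter $K$ denotes constants that may change from line to line.

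\section{Bethe Ansatz solution of the replicated model}

Throughout this section we fix $n\ge1$ and assume $\theta>4n+2$ and $c>4n+1$. We also allow $M=0$, in which case $Y=0$.

\subsection{Nested contours and symmetrisation}

For a function $\Phi$ of $k\le n$ variables, set
\[
\cJ[\Phi]=\int\prod_{r<s}\frac{z_r-z_s}{z_r-z_s-1}\,\Phi(z)\prod_{r=1}^k\frac{dz_r}{2\pi i},
\]
where $z_r$ runs upwards along $\re z_r=2(k-r)+1$. All our functions $\Phi$ are holomorphic for $0<\re z_r<2n$, and are $O(\prod|z_r|^{-2})$ on closed substrips. A tensor product denotes a product of functions of consecutive blocks of variables. Define
\[
\Pi\Phi=\frac1{k!}\sum_{\mathsf w\in\mathfrak S_k}\mathsf w\Bigl[\Phi(z)\prod_{r<s}\frac{z_r-z_s+1}{z_r-z_s}\Bigr],
\]
and write $\Phi\equiv\Psi$ if $\Pi\Phi=\Pi\Psi$.

The operator $\Pi$ is the symmetriser of the degenerate affine Hecke algebra. It averages the action of $\mathfrak S_k$ generated by
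\[
\mathsf t_r\Phi=\mathsf s_r\Phi+\frac{\Phi-\mathsf s_r\Phi}{z_r-z_{r+1}},
\]
where $\mathsf s_r$ exchanges $z_r$ and $z_{r+1}$. Hence $\Pi$ fixes symmetric functions, and $\equiv$ is preserved by tensoring on either side and by multiplication with a symmetric function. By Cauchy's estimates, $\Pi$ preserves holomorphy and decay bounds such as the one above. We need three more facts.

\begin{enumerate}
\item[(a)] $\cJ[\Phi]=\cJ[\Pi\Phi]$. Indeed, $\Phi-\mathsf t_r\Phi$ is $z_r-z_{r+1}-1$ times a function symmetric in $z_r,z_{r+1}$. The pole between these two contours cancels, so they can be merged, and the integrand is then antisymmetric.
\item[(b)] $\Pi\Phi=\Phi$ at any point $(z,z-1,\dots,z-k+1)$, because only the identity permutation contributes there.
\item[(c)] If $\Phi_1$ and $\Phi_2$ are symmetric, in $m$ and $k-m$ variables, then
\[
\binom km\Pi(\Phi_1\otimes\Phi_2)=\sum_{|I|=m}\Phi_1(z_I)\Phi_2(z_{I^c})\prod_{r\in I,\,s\notin I}\frac{z_r-z_s+1}{z_r-z_s}.
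\]
\end{enumerate}

\subsection{Factorisation of the two overlaps}

The overlaps with the initial half-line and with the last row are
\[
S_k(z)=\prod_r\frac1{2z_r}\prod_{r<s}\frac{z_r+z_s-1}{z_r+z_s},\qquad
\tilde S_k(z)=S_k\bigl(\tfrac c2-z_1,\dots,\tfrac c2-z_k\bigr).
\]
Put $\eta_p(z)=(p+z)/(p-z)$ and $\tilde\eta_p(z)=(p+c-z)/(p+z)$.

\begin{lemma}\label{lem:overlap}
For every $p$,
\begin{align}
\eta_p^{\otimes k}S_k&\equiv\sum_{m}\binom km\,S_{k-m}\otimes\Bigl(\frac1{p-z}\Bigr)^{\otimes m},\label{ov1}\\
\tilde\eta_p^{\otimes k}\tilde S_k&\equiv\sum_{m}\binom km\Bigl(\frac1{p+z}\Bigr)^{\otimes m}\otimes\tilde S_{k-m}.\label{ov2}
\end{align}
\end{lemma}

\begin{proof}
By (c), Eq.~\eqref{ov1} reads
\[
\eta_p^{\otimes k}S_k=\sum_{I}S(z_{I^c})\prod_{r\in I}\frac1{p-z_r}\prod_{r\in I,\,s\notin I}\frac{z_r-z_s-1}{z_r-z_s}.
\]
Both sides tend to $S_k$ as $p\to\infty$ and have simple poles at $p=z_r$. On the right, the residue at $p=z_1$ is $\prod_{s>1}\frac{z_1-z_s-1}{z_1-z_s}$ times the same sum in $z_2,\dots,z_k$ with $p=z_1-1$. By induction it equals
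\[
S_{k-1}(z_2,\dots,z_k)\prod_{s>1}\frac{z_1+z_s-1}{z_1-z_s},
\]
which is the residue on the left. Substituting $z\to\frac c2-z$ and $p\to p+\frac c2$ gives Eq.~\eqref{ov2}.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $p>2n$. Let $\chi$ be holomorphic for $\re z_r<2n$, and $O(\prod(1+|z_r|)^{-1})$ on closed sub-half-planes. Then $\cJ[S_k\eta_p^{\otimes k}\chi]=\cJ[S_k\chi]$.
\end{lemma}

\begin{proof}
By (a) we may take $\chi$ symmetric and then insert Eq.~\eqref{ov1}. In each term with $m\ge1$, the variable $z_k$ has no pole to the left of its contour, so the term vanishes.
\end{proof}

\subsection{Calculation of the moments of the partition function}

Put $\sigma_j=b_j-\frac12$. To the site $(i,j)$, including $i=M+1$, we attach the plane wave
\[
f_{i,j}(z)=\frac{\prod_{l=1}^{j-i}(\sigma_l+c-z)\,\prod_{l=1}^M(\sigma_l+z)}{\prod_{l=i}^M(\sigma_l-z)\,\prod_{l=1}^j(\sigma_l+z)} .
\]
We also set $H_j=\prod_{l\le M}\eta_{\sigma_l}\prod_{l\le j}\tilde\eta_{\sigma_l}$, so that $f_{1,j}=H_{j-1}/(\sigma_j+z)$. The next lemma is a form of the non-commutative binomial identity behind the solvability of beta polymers \cite{Pov,BCbeta,TLD15}.

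\begin{lemma}\label{lem:vertex}
For $m\le n$,
\[
f_{i,j}^{\otimes m}\equiv\sum_{l}\binom ml\,\E\bigl[(1+\omega_{ij})^l\omega_{ij}^{m-l}\bigr]\,f_{i+1,j}^{\otimes l}\otimes f_{i,j-1}^{\otimes(m-l)}.
\]
\end{lemma}

\begin{proof}
Write $\alpha=\sigma_i$, $\sigma=\sigma_j$ and $\beta=\sigma_{j-i}+c$. The waves $f_{i,j}$, $f_{i+1,j}$ and $f_{i,j-1}$ are one common function times $\beta-z$, $\alpha-z$ and $\sigma+z$ respectively. Remove this function. Then $\Pi$ maps both sides to symmetric multilinear polynomials, and such polynomials are determined by their values at the points in (b).

The expectation equals $(-1)^{m-l}(\beta-\alpha)_{m-l}(-\beta-\sigma)_l/(-\alpha-\sigma)_m$, in terms of rising factorials. The claim therefore becomes
\[
(\beta-z)_m(-\alpha-\sigma)_m=\sum_l\binom ml(\beta-\alpha)_{m-l}(-\beta-\sigma)_l(\alpha-z)_l(l-\sigma-z)_{m-l}.
\]
This is the Pfaff--Saalsch\"utz sum for ${}_3F_2(-m,\alpha-z,-\beta-\sigma;\,-\sigma-z,1+\alpha-\beta-m;\,1)$.
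\end{proof}

\begin{proposition}\label{prop:moments}
Let $\Lambda_k(H)=\cJ[S_k\tilde S_kH^{\otimes k}]$. For $k\le n$,
\begin{equation}\label{moments}
\Lambda_k(H_N)=\sum_{l}\binom kl\Lambda_{k-l}(1)\,\E Y^l .
\end{equation}
\end{proposition}

\begin{proof}
Let $Y_j=\sum_{l\le j}Z_{1,l}$. We move a vector $(j_0;j_1,\dots,j_M)$ from $(0;1,\dots,M)$ to $(N;N,\dots,N)$. At each stage we show that
\begin{multline}\label{induction}
\cJ\Bigl[S\cdot\bigl(f_{M,j_M}^{\otimes m_M}\otimes\dots\otimes f_{1,j_1}^{\otimes m_1}\otimes H_{j_0}^{\otimes k}\tilde S_k\bigr)\Bigr]\\
=\sum_l\binom kl\Lambda_{k-l}(1)\,\E\Bigl[Y_{j_0}^l\prod_iZ_{i,j_i}^{m_i}\Bigr]
\end{multline}
whenever $k+\sum m_i\le n$. Here $S$ is the overlap in all the variables.

\emph{Initial condition.} We have $f_{i,i}=(\sigma_i-z)^{-1}\prod_{i<l\le M}\eta_{\sigma_l}$. With $\alpha=\sigma_M$ and $m=m_M$, the tensor product is therefore $(\alpha-z)^{-\otimes m}\otimes(\eta_\alpha^{\otimes}\chi)$, where $\chi$ is the analogous product for $M-1$ rows.

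Close the contours of $z_1,\dots,z_m$ to the right, in this order. A residue at the point $p$ multiplies the integrand by $\eta_{p-1}/\eta_p$ in each remaining variable. Hence, after $r<m$ residues, the next variable carries the factor
\[
\frac1{2z}\,\frac{\alpha-r+z}{(\alpha+z)(\alpha-r-z)} .
\]
Its only pole on the right is $z=\alpha-r$, which contributes $1/(2\alpha-r)$. The product of these contributions is $\E\,\g(2a_M)^{-m}$. What remains is $\cJ[S\eta_{\alpha-m}^{\otimes}\chi]$, which equals $\cJ[S\chi]$ by Lemma~\ref{lem:flat}. Repeating this for all rows leaves $\Lambda_k(1)$, as required.

\emph{Evolution.} Treat the columns $j=1,\dots,N$ in turn. For $i=\min(j-1,M),\dots,1$, raise $j_i$ from $j-1$ to $j$. By Lemma~\ref{lem:vertex}, the left side of Eq.~\eqref{induction} changes exactly as the right side does under Eq.~\eqref{model}. The factors $f_{i+1,j}$ simply join the preceding block. Terms containing $f_{M+1,j}$ vanish, because $z_1$ then has no pole on the right; this matches $Z_{M+1,j}=0$.

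Finally raise $j_0$ from $j-1$ to $j$. By Eq.~\eqref{ov2},
\[
H_j^{\otimes k}\tilde S_k\equiv\sum_m\binom km f_{1,j}^{\otimes m}\otimes H_{j-1}^{\otimes(k-m)}\tilde S_{k-m},
\]
which matches $Y_j=Z_{1,j}+Y_{j-1}$. At the last stage, take all $m_i=0$.
\end{proof}

\section{Determinantal form of the generating function}

\subsection{Cancellation of the inter-string factors}

For symmetric $\Phi$ in $k$ variables, moving the nested contours together gives the string expansion \cite{BCmac,BBC}
\begin{equation}\label{strings}
\frac{\cJ[\Phi]}{k!}=\sum_{\ell\ge1}\frac1{\ell!}\sum_{\substack{m_1+\dots+m_\ell=k\\ m_i\ge1}}\int\det\Bigl[\frac1{v_i+m_i-v_j}\Bigr]\Phi(v\circ m)\prod_{i=1}^{\ell}\frac{dv_i}{2\pi i}.
\end{equation}
Here $\re v_i=1$, and $v\circ m$ lists the strings $v_i,v_i+1,\dots,v_i+m_i-1$. The formula is stated in \cite{BBC} for Gaussian decay. It extends to our functions by inserting $e^{\epsilon\sum z_r^2}$ and letting $\epsilon\downarrow0$.

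Let $y_i=v_i+(m_i-1)/2$ be the string centres, ordered so that $m_1\le\dots\le m_\ell$. Telescoping gives
\[
S(v\circ m)=\prod_i\frac1{(2y_i)_{m_i}}\prod_{i<j}\frac{\bigl(y_i+y_j-\frac{m_i+m_j}2\bigr)_{m_i}}{\bigl(y_i+y_j+\frac{m_j-m_i}2\bigr)_{m_i}} .
\]
This has no pole for $\re y_i>0$. Likewise $\tilde S(v\circ m)$ has no pole for $\re y_i<c/2$. We may therefore move all centres linearly to $\re y_i=\frac14$. Along the way $\re(v_i+m_i-v_j)$ goes from $m_i$ to $(m_i+m_j)/2$, and so stays positive.

On the new contours, $\Lambda_k(H_N)$ and $\Lambda_k(1)$ are holomorphic in $c$ for $\re c>\frac12$. The moments $\E Y^l$ are polynomials in $c$. Hence Eq.~\eqref{moments} persists at $c=1$, with $\Lambda_k$ defined by the string expansion on these contours. At $c=1$,
\[
\frac{z_r+z_s-1}{z_r+z_s}\cdot\frac{c-z_r-z_s-1}{c-z_r-z_s}=1,\qquad\text{so}\qquad S_k\tilde S_k=\prod_r\frac1{2z_r(1-2z_r)} .
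\]
All inter-string factors have disappeared, and Eq.~\eqref{strings} is a term of a Fredholm series. From now on $c=1$.

\subsection{From the Fredholm series to a Wronskian}

Let $\mu$ be a complex measure on pairs $(v,W)$ with all moments finite. Assume that $\re(W-v')$ is bounded below by a positive constant, for any two points $(v,W)$ and $(v',W')$ of its support. For small $u>0$, put $d\mu_u=u^{W-v}d\mu$ and
\[
\tau[f]=\sum_{\ell\ge0}\frac1{\ell!}\int\det\Bigl[\frac1{W_i-v_j}\Bigr]\prod_{i=1}^\ell f(v_i,W_i)\,d\mu_u(v_i,W_i).
\]
For $p$ away from the values of $W$, let $\rho_p=(p-v)/(p-W)$. The following is the classical Darboux transformation of a KP tau function.

\begin{lemma}\label{lem:darboux}
For small $u$, the function $\psi(p)=\tau[\rho_p]/\tau[1]$ is the unique solution, bounded on the values of $v$, of $\psi(p)=1-\int\psi(v)\,d\mu_u/(W-p)$. Moreover
\[
\frac{\tau[\rho_{p_1}\cdots\rho_{p_M}]}{\tau[1]}=\frac{\det[(p_k-D)^{j-1}\psi(p_k)]}{\det[p_k^{j-1}]} .
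\]
\end{lemma}

\begin{proof}
For small $u$, a contraction argument gives a unique solution of polynomial growth to
\[
\psi_j(p)=p^j-\int\frac{\psi_j(v)}{W-p}\,d\mu_u .
\]
Consider the matrix whose columns are indexed by $z\in(v_1,\dots,v_\ell,p_1,\dots,p_M)$, and whose rows are $1/(W_i-z)$ for $i\le\ell$ and $z^{j-1}$ for $j\le M$. By the Cauchy--Vandermonde formula, its determinant is
\[
\det[p_k^{j-1}]\,\det\Bigl[\frac1{W_i-v_j}\Bigr]\prod_{i,k}\rho_{p_k}(v_i,W_i).
\]
Integrate, sum over $\ell$, and take the Schur complement of the Fredholm determinant. This gives
\[
\det[p_k^{j-1}]\;\tau[\rho_{p_1}\cdots\rho_{p_M}]=\tau[1]\det[\psi_{j-1}(p_k)].
\]
In particular $\psi=\psi_0$.

Now apply $p-D$ to the integral equation, using $D\mu_u=(W-v)\mu_u$. Uniqueness gives
\[
(p-D)\psi_j=\psi_{j+1}+\psi_0\int\psi_j\,d\mu_u .
\]
So $(p-D)^j\psi_0$ equals $\psi_j$ plus a combination of $\psi_0,\dots,\psi_{j-1}$ with coefficients independent of $p$. Row operations finish the proof.
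\end{proof}

We apply the lemma with $W=v+m$, where $1\le m\le n$ and $\re v=\frac34-\frac m2$, and with
\[
d\mu=(-1)^m\prod_{z\in\{v,\dots,v+m-1\}}\frac{\tilde\eta_{\theta-1/2}(z)^L\,e^{\epsilon z^2}}{2z(1-2z)}\;\frac{dv}{2\pi i}.
\]
We have $H_N=\tilde\eta_{\theta-1/2}^L\prod_{i\le M}\frac{\sigma_i+1-z}{\sigma_i-z}$. Along a string, the $i$th factor telescopes to $\rho_{p_i}$ with $p_i=a_i+\frac12$. So, up to order $u^n$ and in the limit $\epsilon\downarrow0$, the series $\tau[\rho_{p_1}\cdots\rho_{p_M}]$ is $\sum_k(-u)^k\Lambda_k(H_N)/k!$.

Use Eq.~\eqref{moments} with $0$, $1$ and $M$ rows. It shows that $\tau[1]$ generates the numbers $\Lambda_k(1)$, that $\psi(p_i)$ generates the moments of $X(a_i)$, and that the ratio in the lemma generates the moments of $Y$. A common shift of the $p_k$ leaves both determinants unchanged. We have proved:
\begin{equation}\label{taylor}
\text{\emph{if $\theta>4n+2$, the two sides of Eq.~\eqref{wronskian} agree up to order $u^n$.}}
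\end{equation}

\subsection{Analytic continuation in the tail exponent}

Fix $u>0$ and distinct $a_i$. Replace $\theta$ and all the $a_i$ by $\theta+s$ and $a_i+s$, and let $\Delta(s)$ be the difference of the two sides of Eq.~\eqref{wronskian}. The shapes in the numerators of the $\omega_{ij}$ do not depend on $s$. Neither does the expression of the right side as a polynomial in the $D^j\varphi(a_k+s;u)$.

\emph{Polynomial growth for $\re s\ge0$.} Each $\omega_{ij}$ has a density
\[
\frac{\omega^{\beta-1}(1+\omega)^{-\beta-A}}{B(\beta,A)},
\]
with $\beta>0$ fixed and $A=a_i+b_j+2s$. For complex $s$ its total variation is $B(\beta,\re A)/|B(\beta,A)|\le K|A|^\beta$.

The variables on the diagonal are integrated out exactly. For $\re A\ge1$ and $y\ge0$, put
\[
\varphi_A(y)=\frac1{\Gamma(A)}\int_0^\infty g^{A-1}e^{-g-y/g}\,dg,
\]
and rotate the contour to the ray $\arg g=\vartheta:=\arg A$. By Stirling's formula, the total variation of $g^{A-1}e^{-g}dg/\Gamma(A)$ on this ray is
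\[
\frac{\Gamma(\re A)\,(\cos\vartheta)^{-\re A}\,e^{-\vartheta\operatorname{Im}A}}{|\Gamma(A)|}\le K\Bigl(\frac{|A|}{\re A}\Bigr)^{1/2}.
\]
On the same ray, $\re(1/g)\ge1/(|A||g|)$. Therefore $|(y\partial_y)^j\varphi_A(y)|\le K_j|A|^{j+1/2}$, uniformly in $y\ge0$.

Now $Y=\sum_iP_i/\g(2a_i+2s)$, where the $P_i\ge0$ depend only on the $\omega$'s. So $\E e^{-uY}=\E\prod_i\varphi_{2a_i+2s}(uP_i)$, and each $D^j\varphi$ has a similar form. It follows that $\Delta$ is holomorphic and polynomially bounded for $\re s\ge0$.

\emph{Decay for real $s\to\infty$.} The right side of Eq.~\eqref{wronskian} is
\[
\E\bigl[P(uX_1,\dots,uX_M)\,e^{-u\sum X_k}\bigr],
\]
with independent $X_k=X(a_k+s)$ and a fixed polynomial $P$. For $k\le s/2$, the $L^k$ norms of all the weights are bounded uniformly in $s$. The same is then true of $Y$ and of the $X_k$. Take $n=\lfloor s/5\rfloor$. By \eqref{taylor} and Taylor's formula with remainder, $|\Delta(s)|\le K^n/n!$.

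Thus $\Delta$ decays faster than every exponential on the positive axis. For a suitable fixed $q$ and every $B>0$, the function $e^{Bs}\Delta(s)/(1+s)^q$ is of exponential type and is bounded on the positive and imaginary axes. By the Phragm\'en--Lindel\"of principle it is bounded by its supremum on the imaginary axis, which does not depend on $B$. Letting $B\to\infty$ gives $\Delta=0$.

Since $\varphi(z;u)$ is holomorphic in $z$ near $\theta$, coinciding parameters follow by continuity. Theorem~\ref{thm:lattice} is proved. \qed

\subsection{Representation by non-intersecting walks}

Consider the random affine maps $T_b(y)=(1+\g(b+1-z)\,y)/\g(b+z)$. Then $X(z)\law T_zT_\theta^L(0)$, where all the maps are independent.

These maps commute in law. If $T_b(y)=(1+Ay)/B$ and $T_{b'}(y)=(1+A'y)/B'$, then
\[
T_bT_{b'}(y)=\frac{(1+R)(1+R')}{A'+B}+RR'y,\qquad R=\frac A{B'},\quad R'=\frac{A'}B .
\]
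The variable $A'+B$ has law $\g(b+b'+1)$ and is independent of $(R,R')$. Exchanging $b$ and $b'$ exchanges the laws of $R$ and $R'$. Hence $X(z)\law T_\theta^L\bigl(1/\g(2z)\bigr)$.

Let $s_L=2L/\theta$, and define a process $x(s)$ started from $0$ as follows. At the times $s=k/\theta$, $1\le k\le2L$, it jumps by $-\log\g(\theta+z)$ if $k$ is odd and by $\log\g(\theta+1-z)$ if $k$ is even. After time $s_L$ it is a Brownian motion with drift $-z$.

Let $\nu$ put unit mass at each odd time $k/\theta<s_L$ and have density $\frac12$ on $[s_L,\infty)$. Dufresne's identity \cite{Duf} says that $\frac12\int_0^\infty e^{B_s-zs}ds\law1/\g(2z)$ for a standard Brownian motion $B$. Therefore
\[
X(z)\law\int e^{x(s)}\,\nu(ds).
\]
Up to time $s$, the law of the process is the tilt of a fixed measure by $e^{-zx(s)}/\kappa_s(z)$, where
\[
\kappa_{k/\theta}(z)=\Gamma(\theta+z)^{\lceil k/2\rceil}\,\Gamma(\theta+1-z)^{\lfloor k/2\rfloor},\qquad
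\kappa_s(z)=\kappa_{s_L}(z)\,e^{(s-s_L)z^2/2}\quad(s\ge s_L).
\]

The transition kernels $p(x,x')$ of the fixed measure are totally positive. So the Karlin--McGregor determinants $\det[p(x_i,x'_j)]$, transformed by the eigenfunction $\det[e^{-a_kx_j}]$, define a Markov process $x_1>\dots>x_M$. We let the starting points tend to $0$ and all the $a_k$ tend to $\theta$. For $L=0$ the result is Dyson Brownian motion with drift $-\theta$.

\begin{proposition}\label{prop:walks}
For $c=1$ and $a_1=\dots=a_M=\theta$,
\[
Y\law\int\sum_{i=1}^Me^{x_i(s)}\,\nu(ds).
\]
\end{proposition}

\begin{proof}
Let $G$ be a product of bounded functions of the path at finitely many times. For distinct starting points $r_j$ and distinct $a_k$, the Andr\'eief identity gives
\[
\E\prod_iG(x_i)=\frac{\det\bigl[e^{-a_kr_j}\,\E_{z=a_k}G(r_j+x)\bigr]}{\det[e^{-a_kr_j}]} .
\]
By Riemann sums this extends to $G=\exp(-u\int_0^Te^{x}d\nu)$. Shifting $x$ by $r$ multiplies $u$ by $e^r$. As the $r_j$ tend to $0$, we therefore obtain the right side of Eq.~\eqref{wronskian} with $\varphi$ replaced by $\varphi_T=\E_zG$.

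For complex $z$ near $\theta$ and $\re u>0$, Girsanov's formula gives
\[
|\varphi_{T+1}-\varphi_T|\le K|u|\,e^{T(\operatorname{Im}z)^2/2-T(\re z-1/2)} .
\]
So $\varphi_T\to\varphi$ together with all derivatives. Let $a_k\to\theta$, then $T\to\infty$, and apply Theorem~\ref{thm:lattice}.
\end{proof}

\section{Continuum and large-time limits}

Take the homogeneous model with $c=1$, and let $\theta\to\infty$ with
\begin{equation}\label{scaling}
M=\Bigl\lfloor\frac{t\theta^3}2\Bigr\rfloor,\qquad L=\Bigl\lfloor\frac M{2\theta}+\frac{\theta x}2\Bigr\rfloor,\qquad Y_\theta=2e^{-(M+L)/\theta}\,Y .
\end{equation}
For $x=-\infty$ we take $L=0$. We compute the limit of $Y_\theta$ in two ways.

\subsection{Continuum limit of the polymer}

\begin{lemma}\label{lem:SHE}
$Y_\theta\to e^{t/24}\cY(t,x)$ in law, and the means converge.
\end{lemma}

\begin{proof}
The argument is an intermediate-disorder limit, as in \cite{AKQ}. Put $\gamma=2\theta$, $q=1/(\gamma+1)$ and $Q=(\gamma+1)/(\gamma-1)$. With $n=j-i$ and $k=j-M$, let $U(n,k)=(\gamma-1)Q^{-n}Z_{i,j}$. Then
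\[
U(n,k)=(1-q+\zeta_{n,k})\,U(n-1,k)+(q+\zeta_{n,k})\,U(n-1,k-1).
\]
The variables $\zeta=(\omega-\E\omega)/Q$ are independent and centred. Their variance is asymptotic to $\gamma^{-2}$, and the fourth moment of $\gamma\zeta$ is bounded. The initial data are $(\gamma-1)/\g(\gamma)$ for $k\le0$, and $0$ for $k>0$. Moreover
\begin{equation}\label{average}
2Q^{-M-L}\,Y=\sum_{k=1-M}^{L}2q\,Q^{k-L}\,U(M-1+k,k).
\end{equation}
Since $\log Q=\theta^{-1}+\theta^{-3}/12+O(\theta^{-5})$, we have $Q^{M+L}e^{-(M+L)/\theta}\to e^{t/24}$.

Map the site $(n,k)$ to $(\epsilon n,\delta(k-qn))$, with $\epsilon=2/\theta^3$ and $\delta=2/\theta$. The weights in Eq.~\eqref{average} have total mass at most one. They converge to the probability measure $\frac12e^{(y-x)/2}dy$ on $\{t\}\times(-\infty,x]$. When $L=0$, only initial sites with $k\le0$ are reached. We may then take flat data on the whole line and translate the last endpoint to the origin.

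First replace the nonzero initial data by $1$, and expand $U$ as a multilinear polynomial in $\zeta$. Let $P_n$ be the binomial law with parameters $(n,q)$. Two consecutive noise variables separated by $(n,k)$ are joined by the factor $P_{n-1}(k)+P_{n-1}(k-1)$. The last one is joined to the endpoint by $P_n(k)$. The first one is multiplied by the sum of two values of the noiseless solution, each lying in $[0,1]$.

We have $q(1-q)\delta^2\sim\epsilon$ and $\operatorname{Var}(2\zeta)\sim\epsilon/\delta$. By the local limit theorem, the rescaled kernels converge almost everywhere to those of the Wiener chaos expansion of Eq.~\eqref{SHE}. The bound $\max_kP_n(k)\le K(1+qn)^{-1/2}$ gives
\[
\operatorname{Var}(\zeta)\sum_kP_n(k)^2\le K\epsilon\,\bigl(\epsilon(n+1)\bigr)^{-1/2}.
\]
So the term of degree $m$ has squared norm at most $K^m/\Gamma(1+m/2)$, uniformly in the endpoint. The same bound shows that short time gaps contribute little. Together with Chebyshev's inequality, it shows the same for large displacements. Hence the kernels converge in $L^2$. By Minkowski's inequality, so do their averages in Eq.~\eqref{average}.

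By \cite[Theorem 2.3]{CSZ}, a polynomial chaos in independent variables with uniformly integrable normalised squares converges in law to the corresponding Wiener chaos, provided its kernels converge in $L^2$ and its high degrees are uniformly negligible. These conditions have just been checked. The term of degree zero gives convergence of the means.

Finally, the random initial data have mean $1$ and variance $1/(\gamma-2)$. Restoring them changes Eq.~\eqref{average} by a centred term of variance $O(1/\gamma)$.
\end{proof}

\subsection{Saddle-point analysis of the walks}

Put $s_*=M/\theta^2$, so that $s_L-s_*\to x$. At a time $s=s_*+y$ in the support of $\nu$, define
\[
\cH_i^\theta(y)=x_i(s)-\frac M\theta-\frac12\min(s,s_L)+\mathbf 1_{s<s_L}\log\theta .
\]
Proposition~\ref{prop:walks} becomes
\begin{equation}\label{Ytheta}
Y_\theta\law\int\min\bigl(1,e^{(s-s_L)/2}\bigr)\sum_ie^{\cH^\theta_i(y)}\,\tilde\nu(dy).
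\end{equation}
Here $\tilde\nu$ has masses $2/\theta$ with spacing $2/\theta$ before $s_L$, and is Lebesgue measure after $s_L$.

For $L=0$, the lines $\cH^\theta_i$ converge to the $\cH_i$. This is the classical edge limit of Dyson Brownian motion \cite{AvM,CH}. We compare the general case with this one through Laplace transforms of correlation functions, following \cite{Oko,Ahn}.

Fix $m\ge1$, put $\Delta_0=1/(4m)$, and take $d_1,\dots,d_m\in(0,\Delta_0)$. Multiplying $\det[e^{-a_kx_j}]$ by $\sum_ie^{dx_i}$ gives the sum over $k$ of the same determinant with $a_k$ replaced by $a_k-d$. Apply this at times $s_1\ge\dots\ge s_m$, and evolve back to the origin, where the determinant becomes a Vandermonde determinant. Writing the sums as residues and letting $a_k\to\theta$, we get
\begin{multline}\label{contour}
\E\prod_{r=1}^m\sum_ie^{d_rx_i(s_r)}=\oint\prod_{r<r'}\frac{(z_{r'}-z_r)(z_{r'}-z_r+d_r-d_{r'})}{(z_{r'}-z_r+d_r)(z_{r'}-z_r-d_{r'})}\\
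\times\prod_r\Bigl(\frac{\theta+d_r-z_r}{\theta-z_r}\Bigr)^{M}\frac{\kappa_{s_r}(z_r-d_r)}{\kappa_{s_r}(z_r)}\,\frac{dz_r}{2\pi i\,d_r}.
\end{multline}
The variable $z_r$ runs clockwise on the circle with centre $\theta/2$ and radius $R_r=\theta/2+r\Delta_0$. The first product is bounded on these circles.

Take $s_r=s_*+y_r$ with $y_r$ bounded, and drop the index $r$. For bounded $z$,
\[
\log\bigl[\Gamma(\theta+z)\Gamma(\theta+1-z)\bigr]=\text{const}+\frac{(z-\frac12)^2}{\theta}+O(\theta^{-3}).
\]
Expand $M\log(1-z/\theta)$ to third order, and include the centring that defines $\cH^\theta_i$. The one-variable factor in Eq.~\eqref{contour} then converges locally uniformly to
\begin{equation}\label{cubic}
e^{E(z)-E(z-d)},\qquad E(z)=\frac{tz^3}6-\frac{yz^2}2 .
\end{equation}
This limit is the same for $L=0$ and for $L$ as in Eq.~\eqref{scaling}.

To dominate the integrand, let $z_0$ be the leftmost point of the circle, and put $\varrho=\re(z-z_0)=|z-z_0|^2/(2R)$. For real $A$,
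\begin{equation}\label{circle}
|A-z|^2=(A-z_0)^2-2\bigl(A-\tfrac\theta2\bigr)\varrho .
\end{equation}
We compare each factor with its value at $z_0$.
\begin{itemize}
\item The function $a/(a+R)^2$ increases on $(0,R)$, and $\theta/2+d<R$. By Eq.~\eqref{circle}, the modulus of $(\theta+d-z)/(\theta-z)$ is therefore largest at $z_0$.
\item A Brownian stretch of duration $s$ gains the factor $e^{-sd\varrho}$.
\item A pair of gamma steps has logarithm $\int_0^d[\Psi(\theta+1+a-z)-\Psi(\theta-a+z)]\,da$, where $\Psi$ is the digamma function. Suppose first that $|z-\theta|\ge\theta/4$. Then $\Psi(v)=\log(v-\frac12)+O(|v|^{-2})$ and Eq.~\eqref{circle} show that the real part drops by at least $\varrho/(K\theta)-K\theta^{-2}$. If instead $|z-\theta|<\theta/4$, it drops by a positive constant. The unpaired step, once centred, is bounded.
\end{itemize}
Either the number of pairs of gamma steps is of order $\theta^2$, or $L=0$ and $s$ is of order $\theta$. In both cases the centred factor is at most $Ke^{-|z-z_0|^2/K}$.

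It follows that $\E\prod_r\sum_ie^{d_r\cH_i^\theta(y_r)}$ converges, locally uniformly in the $y_r$, to the same limit as for $L=0$. This holds for $(d_r)$ in an open set. By the continuity theorem for Laplace transforms, the mixed moment measures of the points $\cH_i^\theta(y_r)$ converge vaguely. The case $L=0$ identifies the limits as those of the $\cH_i$, with the higher moments providing uniform integrability.

\begin{proof}[Proof of Theorem~\ref{thm:airy}]
In Eq.~\eqref{Ytheta}, restrict $y$ to a compact interval and replace $e^{\cH}$ by a continuous, compactly supported function $f(\cH)$ with $0\le f\le\exp$. Call the result $V_\theta$. Let $V$ be the same truncation of the right side $V_\infty$ of Eq.~\eqref{airy}.

All moments of $V_\theta$ converge to those of $V$. The number of Airy points above a given level has all exponential moments, and by Jensen's inequality so does $V$. Hence $V_\theta\to V$ in law.

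By \cite{Oko}, $\E\sum_ie^{\cH_i(y)}=e^{t/24}p_t(y)$, where $p_t$ is the heat kernel. Also $\E\cY(t,x)=\int\min(1,e^{(y-x)/2})\,p_t(y)\,dy$. Lemma~\ref{lem:SHE} therefore gives $\E Y_\theta\to\E V_\infty$.

The nonnegative truncation error thus has mean tending to $\E(V_\infty-V)$, which can be made arbitrarily small. So $Y_\theta\to V_\infty$ in law. Comparing with Lemma~\ref{lem:SHE} proves the theorem.
\end{proof}

\subsection{The flat kernel and the KdV equation}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
For $L=0$ we have $X(z)=1/\g(2z)$, so
\[
\varphi(z;u)=\frac{2u^zK_{2z}(2\sqrt u)}{\Gamma(2z)}=I(-z)+\mathcal R(z)\,u^{2z}I(z),
\]
where $I(z)={}_0F_1(;1+2z;u)$ and $\mathcal R(z)=\Gamma(-2z)/\Gamma(2z)$. The function $\mathcal R$ decays faster than any exponential along $\mathcal C$.

To the right of $\mathcal C$, $\varphi$ is holomorphic and equals $1+O(1/|z|)$, by the contour rotation of Section 3.3. To the left of $\mathcal C$, the same is true of $I(-z)$, by its series. Cauchy's formula then shows that
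\[
1-\int_{\mathcal C}\frac{\mathcal R(W)\,u^{2W}I(W)}{W-p}\,\frac{dW}{2\pi i}
\]
equals $\varphi(p;u)$ for $p$ on the right of $\mathcal C$, and $I(-p)$ for $p$ on the left.

This is the integral equation of Lemma~\ref{lem:darboux}, with $v=-W$ and $d\mu=\mathcal R(W)\,dW/2\pi i$. That lemma and Theorem~\ref{thm:lattice} give, for all $u$ below a threshold independent of $M$ and $\theta$,
\[
\E e^{-uY}=\tau\Bigl[\Bigl(\frac{\theta+W}{\theta-W}\Bigr)^{M}\Bigr]\Big/\,\tau[1].
\]

Take $u=2e^{-r-M/\theta}$. Then $u\to0$, so $\tau[1]\to1$. By Lemma~\ref{lem:SHE}, the left side tends to $F(t,r)$. With $\zeta=W/\theta$,
\[
\Bigl(\frac{\theta+W}{\theta-W}\Bigr)^{M}e^{-2MW/\theta}=e^{2M(\operatorname{artanh}\zeta-\zeta)}\longrightarrow e^{tW^3/3}.
\]
This factor is uniformly bounded on $\mathcal C$. On compact parts this follows from the convergence. On the upper ray, once $\arg\zeta\ge\pi/4$, the modulus decreases because $\re[e^{i\pi/3}/(\zeta^{-2}-1)]<0$. The lower ray is symmetric.

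Hadamard's bound now lets us pass to the limit in the series. Writing $1/(W+W')=\int_0^\infty e^{-(W+W')p}dp$ gives Eq.~\eqref{flatdet}.

The kernel is a trace-class superposition of Hankel kernels of rank one, which depend on $r$ and $s=t/24$ through $e^{8W^3s-2Wr}$. For such a kernel, $q=-2\partial_r^2\log\det(1+\mathcal K)$ solves $q_s=6qq_r-q_{rrr}$ wherever the determinant is nonzero \cite{Poppe}. Here $F>0$, and this is the stated equation. The initial value follows from $\cY(0,-\infty)=1$.
\end{proof}

As a check, expanding the KdV equation in $e^{-r}$ gives $\E\cY(t,-\infty)^2=e^{t/4}$. This can be seen directly. The autocorrelation of the final weight is proportional to $e^{-|y|/2}$, which is the two-particle bound state of the Lieb--Liniger Hamiltonian.

\subsection{GUE and GOE limits}

Set $x=2\lambda^2\alpha$ with $\alpha$ fixed. The right side of Eq.~\eqref{airy} is
\[
2\lambda^2\int\sum_ie^{\lambda\Phi_i(\tau)}\,d\tau,\qquad \Phi_i(\tau)=\cA_i(\tau)-\tau^2+\lambda\min(0,\tau-\alpha).
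\]
For $\lambda\ge1$, the integral is at most $e^{(\lambda-1)\sup\Phi_1}\int\sum_ie^{\cA_i(\tau)-\tau^2}d\tau$, and the last integral is almost surely finite. Continuity of $\cA_1$ gives a matching lower bound on the exponential scale. Therefore, as $t\to\infty$,
\[
\frac{\log\cY(t,2\lambda^2\alpha)+t/24}{\lambda}\ \longrightarrow\ \sup_{\tau\ge\alpha}\bigl(\cA_1(\tau)-\tau^2\bigr)\qquad\text{in law}.
\]

Up to a parabolic shift, the limit is the one-point law of the Airy$_{2\to1}$ process \cite{QR13}. After adding $\alpha^2$, it tends to the GUE Tracy--Widom law as $\alpha\to+\infty$. It tends to $4^{-1/3}$ times a GOE Tracy--Widom variable as $\alpha\to-\infty$. These large-time laws are the ones known from the convergence of the KPZ equation to its fixed point \cite{QS}. Theorem~\ref{thm:airy} is the exact identity at finite time of which they are the limits.

\end{document}
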